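# A Short Proof of Feasibility and Stability for Adaptive MPC under Time Varying Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the guarantees for the adaptive Model Predictive Controller of Bujarbaruah, Zhang, Tanaskovic and Borrelli. The system is linear, has compact constraints, and is perturbed by bounded noise and by a bounded offset with known rate bounds. With a robustly invariant terminal set, feasibility at the initial time implies feasibility at all times. If, in addition, the stage cost is positive definite quadratic, the terminal cost is a continuous local Lyapunov function, and the noise box has nonempty interior, then the optimal cost is an Input to State Stability Lyapunov function. The proof evaluates the cost decrease on one scenario, in which the current disturbance repeats over the horizon. It uses neither parametric programming nor regularity of the value function, and it covers the robust and the stochastic controller. A scalar example shows that the condition on the noise box cannot be omitted.

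## 1 Introduction

Feasibility and stability of Model Predictive Control (MPC) are usually proved by shifting the previous solution and appending a terminal feedback [2]. In adaptive MPC, this argument must also accommodate uncertainty sets that change with the data. Building on the set membership estimator of [3], Bujarbaruah, Zhang, Tanaskovic and Borrelli [1] designed such a controller for linear systems with a drifting additive offset. Their main results are recursive feasibility [1, Theorem 1] and Input to State Stability (ISS), with the optimal cost as the Lyapunov function [1, Theorem 2].

There are two established routes to results of this kind. The first uses the structure of the value function of a parametric quadratic program. It is taken in [4] for affine disturbance feedback and in [5] for adaptive tube MPC. The second bounds the cost of a perturbed candidate solution by continuity, as in [6]–[8]. The proof in [1] draws on both. It first derives two properties of the estimator from matrix recursions. It then obtains the upper bound on the optimal cost by reference to the arguments of [4], and the decrease from a Lipschitz constant for the tail cost.

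Adaptation creates a particular difficulty here. The cost in [1] is evaluated on the disturbance-free prediction, but the learned disturbance set can exclude zero. That prediction then need not satisfy the stage constraints or end in the terminal set. Compactness of the constraints and the terminal decrease condition therefore do not apply to it directly, a point that [1] does not discuss. In [5], the nominal parameter is kept inside the learned set by projection, but the controller analyzed in [1] has no such step.

We instead use the prediction in which the current disturbance is held constant. This prediction always satisfies the constraints, and its cost is close to the nominal cost when the disturbance is small. Our contributions are as follows:

- We prove both theorems of [1] without invoking any result from the MPC literature. The estimator analysis reduces to one telescoping sum, feasibility to one substitution, and the cost decrease to one comparison along the constant scenario. The terminal cost needs to be continuous, but not quadratic. We also prove the stochastic counterpart, whose proof is omitted in [1].
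- For stability, we read the noise "hyperrectangle" of [1] as having positive side lengths. This is not spelled out in [1]. We show by example that [1, Theorem 2] is false if degenerate boxes are allowed. Feasibility does not need this condition.

The shifted candidate is classical [2], [4]. Our use of uniform continuity follows [6], [7], and the proof of [7, Proposition 1] is the closest to ours. Constant disturbance predictions are familiar in controller design, for example in [9]. Here they serve only in the analysis, and the controller is unchanged.

Sections 2–5 describe the system, the estimator and the two controllers. Section 6 proves the guarantees, and Section 7 gives the example.

## 2 Problem Formulation

Consider the system

$$
x_{t+1}=Ax_t+Bu_t+d_t,\qquad d_t=E\theta^a_t+w_t,\qquad t\ge0, \tag{1}
$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and known matrices $A,B,E$. The noise $w_t$ belongs to the box $\mathbb W=\{w:-\bar w\le w\le\bar w\}$. The state is measured, so $d_t$ is known at time $t+1$. Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean or induced norm.

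**Assumption 1** ([1, Assumptions 1–2]). For all $t\ge0$, the offset $\theta^a_t$ lies in a known compact polytope $\Omega$ containing zero, and $\theta^a_{t+1}-\theta^a_t$ lies in a known polyhedron $\mathcal P$.

As in [1], let $\underline\nu,\bar\nu\in\mathbb R^n$ be the componentwise minimum and maximum of $E\nu$ over $\nu\in\mathcal P$.

### 2.1 Constraints

In the robust case we require $(x_t,u_t)\in\mathbb Z$, where $\mathbb Z=\{(x,u):Cx+Du\le b\}$. In the stochastic case we require $H_uu_t\le h_u$, and we impose $Gx_t\le h$ with a prescribed probability. The sets $\mathbb Z$, $\{u:H_uu\le h_u\}$ and $\{x:Gx\le h\}$ are compact and contain the origin.

## 3 Uncertainty Adaptation

At time $t$, the Predicted Feasible Parameter Set for time $k\ge t$ is

$$
\Theta_{k|t}=\big\{\theta\in\Omega:\ -\bar w+(k-i)\underline\nu\le E\theta-d_i\le\bar w+(k-i)\bar\nu\ \text{ for } 0\le i<t\big\}. \tag{2}
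$$

This is the recursion of [1] written in closed form. Each measurement contributes one pair of vector inequalities, and each elapsed or predicted step shifts their bounds by $\underline\nu$ and $\bar\nu$. With horizon $N$, only the sets with $k<t+N$ enter the controller.

The list of inequalities in (2) grows with $t$, so

$$
\Theta_{k|t+1}\subseteq\Theta_{k|t}\subseteq\Theta_{k|0}=\Omega\qquad(k\ge t+1). \tag{3}
$$

The only other fact we need is that the current offset remains admissible throughout the horizon.

**Proposition 1.** *Under Assumption 1, $\theta^a_t\in\Theta_{k|t}$ for all $k\ge t\ge0$.*

The proof is in the Appendix.

## 4 Adaptive Robust MPC

### 4.1 Control Policy

Fix $N\ge1$. A *scenario* is a sequence $\mathbf e=(e_0,\dots,e_{N-1})\in\mathbb R^{nN}$. The admissible scenarios at time $t$ form the set

$$
\mathcal D_t=\prod_{k=t}^{t+N-1}\big(E\Theta_{k|t}+\mathbb W\big).
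$$

Proposition 1 and (3) give

$$
(d_t,\dots,d_t)\ \in\ (E\theta^a_t+\mathbb W)^N\ \subseteq\ \mathcal D_t\ \subseteq\ \mathcal D_0=(E\Omega+\mathbb W)^N. \tag{4}
$$

A *policy* is a sequence $\pi=(\pi_0,\dots,\pi_{N-1})$ in which $\pi_k$ is an arbitrary affine function of $e_0,\dots,e_{k-1}$:

$$
\pi_k(\mathbf e)=v_k+\sum_{j<k}M_{k,j}e_j.
$$

We write $\pi(\mathbf e)=\mathbf M\mathbf e+\mathbf v$ and identify $\pi$ with $(\mathbf M,\mathbf v)$. From an initial state $x$, the policy generates the predicted states

$$
\xi_0(\mathbf e)=x,\qquad \xi_{k+1}(\mathbf e)=A\xi_k(\mathbf e)+B\pi_k(\mathbf e)+e_k.
$$

Each $\xi_k$ is also an affine function of $e_0,\dots,e_{k-1}$. The cost along any scenario, admissible or not, is

$$
J(x,\pi,\mathbf e)=\sum_{k=0}^{N-1}\ell\big(\xi_k(\mathbf e),\pi_k(\mathbf e)\big)+Q\big(\xi_N(\mathbf e)\big).
$$

### 4.2 MPC Problem

Fix a gain $K$ and put $A_K=A+BK$. The terminal set $\mathcal X_N$ is a closed polyhedron satisfying

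$$
(x,Kx)\in\mathbb Z,\qquad A_Kx+E\Omega+\mathbb W\subseteq\mathcal X_N\qquad\text{for all }x\in\mathcal X_N. \tag{5}
$$

The robust controller of [1] solves

$$
\begin{aligned}
J^\star(t,x)=\min_\pi\ \ &J(x,\pi,0)\\
\text{s.t.}\ \ &(\xi_k(\mathbf e),\pi_k(\mathbf e))\in\mathbb Z\quad(0\le k<N),\\
&\xi_N(\mathbf e)\in\mathcal X_N,\qquad\text{for all }\mathbf e\in\mathcal D_t,
\end{aligned} \tag{6}
$$

at $x=x_t$ and applies $u_t=v_0$.

Let $\mathcal F_t$ be the set of states $x$ for which (6) is feasible. Like $J^\star(t,\cdot)$, it depends on the past data. By (4), $\mathcal F_0\subseteq\mathcal F_t$. The set $\mathcal F_0$ consists of all initial states at which the controller is defined, so it includes the region of attraction considered in [1].

**Remark 1.** The scenario $0$ in the objective can lie outside $\mathcal D_t$. In the simulation of [1], $E=I$ and, in each coordinate, $\theta^a_0=0.49$, $\bar w=0.1$ and $\underline\nu=-0.05$. By (2), every point of $E\Theta_{1|1}+\mathbb W$ then has coordinates at least $0.14$.

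## 5 Adaptive Stochastic MPC

Suppose that the noise is i.i.d. with known distribution. Let $\varepsilon_j\in(0,1)$ be the violation probability allotted to row $g_j^\top$ of $G$, and let $q_j$ be the left $(1-\varepsilon_j)$-quantile of $g_j^\top w$. Define

$$
\mathbb Z(\Theta)=\big\{(x,u):\ H_uu\le h_u,\ \ G(Ax+Bu+E\theta)\le h-q\ \text{ for all }\theta\in\Theta\big\}.
$$

The stochastic controller of [1] is obtained by replacing $\mathbb Z$ with $\mathbb Z(\Theta_{t+k|t})$ at stage $k$ of (6), and with $\mathbb Z(\Omega)$ in (5).

## 6 Feasibility and Stability Guarantees

**Assumption 2** (cf. [1, Assumptions 3–4]). The stage cost is $\ell(x,u)=x^\top Px+u^\top Ru$ with $P,R\succ0$. The terminal cost $Q:\mathbb R^n\to\mathbb R_{\ge0}$ is continuous, $Q(0)=0$, and

$$
\ell(x,Kx)+Q(A_Kx)\le Q(x)\qquad\text{for all }x\in\mathcal X_N. \tag{7}
$$

This includes the quadratic terminal costs used in the proof in [1].

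### 6.1 Feasibility

**Theorem 1.** *Let Assumption 1 hold and let $x_0\in\mathcal F_0$. Then, in closed loop, (6) is feasible at every time $t\ge0$.*

*Proof.* Let $\pi$ be the feasible policy used at $(t,x_t)$, with predicted states $\xi_k$, and put $\pi_N=K\xi_N$. Define a new policy by substituting the observed disturbance for the first argument:

$$
\pi^+_k(\mathbf e)=\pi_{k+1}(\hat{\mathbf e})\quad(0\le k<N),\qquad \hat{\mathbf e}=(d_t,e_0,\dots,e_{N-2}). \tag{8}
$$

Each $\pi_k^+$ is an affine function of $e_0,\dots,e_{k-1}$, so $\pi^+$ is a policy. Since $x_{t+1}=\xi_1(\hat{\mathbf e})$, its predicted states from $x_{t+1}$ are, for every $\mathbf e\in\mathbb R^{nN}$,

$$
\xi_k^+(\mathbf e)=\xi_{k+1}(\hat{\mathbf e})\quad(0\le k<N),\qquad \xi_N^+(\mathbf e)=A_K\xi_N(\hat{\mathbf e})+e_{N-1}. \tag{9}
$$

If $\mathbf e\in\mathcal D_{t+1}$, then $\hat{\mathbf e}\in\mathcal D_t$ by (3) and (4). Hence $\pi^+$ inherits its first $N-1$ stage constraints from $\pi$, and $\xi_N(\hat{\mathbf e})\in\mathcal X_N$. The last stage constraint and the terminal constraint follow from (5). Thus $\pi^+$ is feasible at $(t+1,x_{t+1})$. ∎

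### 6.2 Input to State Stability

**Definition 1.** The optimal cost $J^\star$ is an *ISS Lyapunov function* with region of attraction $\mathcal F_0$ if there are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and $\sigma\in\mathcal K$ with the following property. For every $x_0\in\mathcal F_0$, every admissible offset and noise sequence, and every $t\ge0$,

$$
\alpha_1(\|x\|)\le J^\star(t,x)\le\alpha_2(\|x\|)\qquad\text{for all }x\in\mathcal F_t, \tag{10}
$$

$$
J^\star(t+1,x_{t+1})-J^\star(t,x_t)\le-\alpha_3(\|x_t\|)+\sigma(\|d_t\|). \tag{11}
$$

These conditions imply those of [1, Definition 2]. Indeed, (10) gives continuity at the origin, and $\|d_t\|$ is at most the signal norm $\sup_{i\le t}\|d_i\|$ used there.

An affine map that is bounded on a ball has bounded coefficients. This gives the next statement, whose proof is in the Appendix.

**Proposition 2.** *Let Assumption 1 hold and let $\bar w>0$. There is a compact set $\mathcal C$, independent of $t$ and of the data, that contains every pair $(x,\pi)$ feasible for (6).*

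The constraints in (6) are closed, so its minimum is attained whenever it is feasible and the costs are continuous.

We also use a standard fact. Call $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ a *modulus* if it is bounded and nondecreasing, and $f(s)\to0$ as $s\downarrow0$. Every modulus lies below a $\mathcal K_\infty$ function, namely $s+\int_1^2f(\lambda s)\,d\lambda$. This function is continuous for $s>0$ because the integral equals $s^{-1}\int_s^{2s}f$, and at zero because the integral is at most $f(2s)$.

**Theorem 2.** *Let Assumptions 1–2 hold, let $\bar w>0$, and let $\mathcal F_0\neq\emptyset$. Then $J^\star$ is an ISS Lyapunov function with region of attraction $\mathcal F_0$. If $Q$ is locally Lipschitz, in particular if it is quadratic, then $\sigma$ can be chosen linear.*

*Proof.* Take $\alpha_1(s)=\alpha_3(s)=\lambda_{\min}(P)s^2$. The lower bound in (10) holds because $J^\star(t,x)\ge x^\top Px$.

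*Upper bound.* The set $\mathcal X_N$ is nonempty because $\mathcal F_0$ is. Let $x\in\mathcal X_N$. By (5), all iterates $A_K^kx$ lie in $\mathcal X_N$, and summing (7) gives

$$
\sum_{k<j}\ell(A_K^kx,KA_K^kx)+Q(A_K^jx)\le Q(x)\qquad(j\ge1).
$$

The policy $\pi_k=K\xi_k$ is feasible by (5), so $j=N$ gives $J^\star(t,x)\le Q(x)$. Letting $j\to\infty$ gives $A_K^kx\to0$. Hence $0\in\mathcal X_N$, and then $\mathbb W\subseteq\mathcal X_N$ by (5).

Thus $J^\star(t,\cdot)\le Q$ on the neighborhood $\mathbb W$ of the origin, while $J^\star(t,\cdot)\le\max_{\mathcal C}J(\cdot,\cdot,0)$ on all of $\mathcal F_t$. The supremum of $J^\star(t,x)$ over all times, all data and all $x\in\mathcal F_t$ with $\|x\|\le s$ is therefore a modulus in $s$. This gives $\alpha_2$.

*Decrease.* The function $J$ is uniformly continuous on the compact set $\mathcal C\times\mathcal D_0$, and $0\in\mathcal D_0$. Hence

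$$
\omega(s)=\sup\big\{|J(x,\pi,\mathbf e)-J(x,\pi,0)|:\ (x,\pi)\in\mathcal C,\ \mathbf e\in\mathcal D_0,\ \max_k\|e_k\|\le s\big\}
$$

is a modulus. Let $\pi$ be the optimal policy used at $(t,x_t)$, and let $\pi^+$ be its feasible shift (8). Consider the two scenarios

$$
\mathbf d=(d_t,\dots,d_t,d_t),\qquad \mathbf d'=(d_t,\dots,d_t,0),
$$

both of which lie in $\mathcal D_0$. By (4), $\mathbf d$ is admissible at time $t$, so $z=\xi_N(\mathbf d)$ lies in $\mathcal X_N$. Taking $\mathbf e=\mathbf d'$ in (8)–(9) gives $\hat{\mathbf e}=\mathbf d$. Together with (7), this yields

$$
\begin{aligned}
J(x_{t+1},\pi^+,\mathbf d')-J(x_t,\pi,\mathbf d)
&=-\ell(x_t,u_t)+\ell(z,Kz)+Q(A_Kz)-Q(z)\\
&\le-\ell(x_t,u_t).
\end{aligned}
$$

Both $(x_t,\pi)$ and $(x_{t+1},\pi^+)$ lie in $\mathcal C$. Replacing $\mathbf d$ and $\mathbf d'$ by $0$ therefore changes each cost on the left by at most $\omega(\|d_t\|)$, so

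$$
J^\star(t+1,x_{t+1})\le J(x_{t+1},\pi^+,0)\le J^\star(t,x_t)-\ell(x_t,u_t)+2\omega(\|d_t\|).
$$

This proves (11) for any $\sigma\in\mathcal K_\infty$ with $\sigma\ge2\omega$. If $Q$ is locally Lipschitz, then $J$ is Lipschitz on $\mathcal C\times\mathcal D_0$, so $\omega(s)\le Ls$ for some $L>0$. ∎

### 6.3 The Stochastic Controller

**Theorem 3.** *Theorems 1 and 2 hold, under their respective hypotheses, for the controller of Section 5.*

*Proof.* By (3), we have $\mathbb Z(\Omega)\subseteq\mathbb Z(\Theta_{k|t})\subseteq\mathbb Z(\Theta_{k|t+1})$. So $\mathcal F_0\subseteq\mathcal F_t$, the shifted policy inherits its stage constraints, and the terminal feedback is admissible at every stage. The proof of Theorem 1 applies unchanged.

The stage constraints were otherwise used only in Proposition 2. Its bound on $\pi$ needs only bounded inputs, so it still holds. The state $x$ may now be unbounded, but the first stage constraint and Proposition 1 give

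$$
G(Ax+Bv_0+E\theta^a_t)\le h-q.
$$

Since $\{y:Gy\le h\}$ is nonempty and compact, $Gy\le0$ forces $y=0$. Hence $\{y:Gy\le h-q\}$ is bounded, and for all feasible pairs $(Ax,\pi)$ lies in a fixed compact set $\mathcal C'$.

Now $J(x,\pi,\mathbf e)-x^\top Px$ is a nonnegative continuous function of $(Ax,\pi,\mathbf e)$. The upper bound argument applies to $J^\star(t,x)-x^\top Px$, and adding $\lambda_{\max}(P)s^2$ gives $\alpha_2$. In the definition of $\omega$ the term $x^\top Px$ cancels, so the supremum can be taken over $(Ax,\pi)\in\mathcal C'$. The decrease argument, including its Lipschitz case, is then unchanged. ∎

## 7 An Example with a Degenerate Noise Box

We show that $\bar w>0$ cannot be dropped from Theorem 2. Consider the scalar problem with

$$
A=-\tfrac12,\quad B=K=0,\quad E=P=R=1,\quad Q(x)=\tfrac43x^2,\quad N=3,
$$

$$
\mathbb W=\mathcal P=\{0\},\quad\Omega=[-0.1,0.1],\quad \mathbb Z=\{|x|\le10,\ |u|\le50,\ u\ge5(x-1)\}.
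$$

The maximal set satisfying (5) is $\mathcal X_N=[-1.8,1]$, and (7) holds with equality. The state $x_0=8$ is feasible, with all inputs equal to $50$.

Let $\theta^a_t\equiv\delta\in(0,0.1]$. For $t\ge1$, the only admissible scenario is $(\delta,\delta,\delta)$. The choice $v_1=v_2=0$, $M_{1,0}=M_{2,0}=50/\delta$ satisfies the later input constraints at no nominal cost. Therefore

$$
J^\star(t,x_t)=\tfrac43x_t^2+25\max\{x_t-1,0\}^2\qquad(t\ge1).
$$

Since $x_1=-4+\delta$ and $x_2=2+\delta/2$,

$$
J^\star(2,x_2)-J^\star(1,x_1)\ \longrightarrow\ \tfrac{16}3+25-\tfrac{64}3=9\qquad\text{as }\delta\downarrow0.
$$

Both (11) and its signal norm version in [1] would bound this difference by $\sigma(\delta)$, which tends to zero. So $J^\star$ is not an ISS Lyapunov function, although the plant itself is stable.

## 8 Conclusions

The set membership estimator never excludes the possibility that the current disturbance persists. Along that scenario the usual MPC cost decrease holds with no error term. When the noise box has nonempty interior, the feasible policies are uniformly bounded, and continuity transfers the decrease to the nominal cost. Together with the shifted policy, these two observations give the guarantees of [1] for both the robust and the stochastic controller.

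## Appendix

### Proof of Proposition 1

For $0\le i<t$, summing the increments of the offset gives

$$
(t-i)\underline\nu\le E(\theta^a_t-\theta^a_i)\le(t-i)\bar\nu.
$$

The middle term is bounded because $\Omega$ is. Dividing by $t-i$ and letting $t\to\infty$ shows that $\underline\nu\le0\le\bar\nu$. We may therefore replace $t-i$ by $k-i$ in both bounds, for any $k\ge t$. Subtracting $w_i\in\mathbb W$ from the middle term gives the inequalities in (2) for $\theta=\theta^a_t$. ∎

### Proof of Proposition 2

Let $(x,\pi)$ be feasible at time $t$, and put $r=\min_i\bar w_i>0$. Since the constraints are compact, there is a fixed $\rho$ such that $\|x\|\le\rho$ and $\|\mathbf M\mathbf e+\mathbf v\|\le\rho$ for all $\mathbf e\in\mathcal D_t$. By (4), $\mathcal D_t$ contains the closed ball of radius $r$ about $\mathbf c=(E\theta^a_t,\dots,E\theta^a_t)$. Comparing opposite points of this ball, and then evaluating at its center, gives

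$$
\|\mathbf M\|\le\rho/r,\qquad \|\mathbf v\|\le\rho+\rho\|\mathbf c\|/r.
$$

Finally, $\|\mathbf c\|\le\sqrt N\max_{\theta\in\Omega}\|E\theta\|$. So all feasible pairs lie in one closed ball $\mathcal C$. ∎
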